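\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title[]{Singular Values along the Kaczmarz Kac Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Kaczmarz Kac walk repeatedly orthogonalizes a random row of an $m\times n$ matrix against another one. Steinerberger proved a one-step inequality and predicted logistic growth of the singular values. We prove a sharp logistic inequality for any number of steps and all $m\geq n$. For square Gaussian matrices, we show that the smallest singular values grow by exactly the predicted factor. For large generic matrices with $n/m\to\gamma<1$, we identify the equilibrium: it is the Marchenko--Pastur law of ratio $\gamma(1-\gamma)/(2-\gamma)$, there are no outliers, and its condition number is at most $1+\sqrt2$.
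\end{abstract}

\maketitle

\section{Introduction and Results}
\subsection{The Kaczmarz method.}
Throughout, $A\in\R^{m\times n}$ has rank $n\geq2$, rows $A_1,\dots,A_m$ of length 1 and singular values $\sigma_1\geq\dots\geq\sigma_n>0$. The method of Kaczmarz \cite{kacz} solves a consistent system $Ax=b$ by enforcing one equation at a time. Strohmer--Vershynin \cite{sv} showed that, for randomly chosen equations, each step multiplies the expected squared error by at most $1-\sigma_n^2/m$. Cheap row operations that enlarge the small singular values are therefore of interest.

\subsection{Kaczmarz Kac Walk.}
One such operation was proposed by Steinerberger \cite{stein} and, independently, by Detherage--Shah \cite{ds1}.
\begin{quote}
\textbf{One step.} Draw one of the $N=m(m-1)$ ordered pairs $i\neq j$ uniformly and let $c=c_{ij}=\langle A_i,A_j\rangle$. If $|c|=1$, do nothing. Otherwise,
$$A_i\leftarrow \frac{A_i-cA_j}{\sqrt{1-c^2}}.$$
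\end{quote}
Doing the same to $b$ preserves the solution. We write $A^{(k)}$ for the matrix after $k$ independent steps and set $\rho=1-2/N$.

\begin{thm}[Steinerberger \cite{stein}] If no two rows are parallel, then for all $x\in\R^n$
$$\E\|A^{(1)}x\|^2\geq\|Ax\|^2+\frac2N\left(\|Ax\|^2-\|A^TAx\|^2\right).$$
\end{thm}

The last term prevents one from iterating this. A heuristic in \cite{stein} suggests that, for square matrices, $\sigma_\ell(A^{(k)})$ is close to the logistic curve whose discrete form is
$$s_\ell(k)=\left(1+\rho^k(\sigma_\ell^{-2}-1)\right)^{-1/2}.$$
For linearly independent rows, Detherage--Shah \cite{ds1} proved convergence to an orthonormal system by following the determinant. Their later analysis of random pivoting \cite{ds2} gives, for $m=n$, the exact rate
\begin{equation}\label{ds}
\E\|(A^{(k)})^{-1}\|_F^2-n=\rho^k\left(\|A^{-1}\|_F^2-n\right).
\end{equation}
Both potentials require $AA^T$ to be invertible. We know of no earlier estimate beyond the first step when $m>n$.

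\subsection{Main Result.}
The logistic curve gives a bound for every shape, at every time and in every direction. Let $\psi_1,\dots,\psi_n$ be the right singular vectors of $A$, let $S_k=(A^{(k)})^TA^{(k)}$, and let $\preceq$ be the positive semidefinite order.

\begin{theorem}\label{t1}
For all $m\geq n$ and $k\geq0$, the matrix $A^{(k)}$ has rank $n$ and
\begin{equation}\label{main}
\E\,S_k^{-1}\preceq\rho^kS_0^{-1}+(1-\rho^k)I,
\end{equation}
with equality if $m=n$. Consequently, for all $x\in\R^n$ and $1\leq\ell\leq n$,
\begin{equation}\label{cons}
\E\|A^{(k)}x\|^2\geq\sum_{r=1}^ns_r(k)^2\langle x,\psi_r\rangle^2
\qquad\mbox{and}\qquad
\E\sum_{r=1}^{\ell}\frac1{\sigma_r(A^{(k)})^2}\leq\sum_{r=1}^{\ell}\frac1{s_r(k)^2}.
\end{equation}
\end{theorem}

This improves Steinerberger's theorem already for $k=1$, since
$$s_r(1)^2=\frac{\sigma_r^2}{1-\frac2N(1-\sigma_r^2)}\geq\sigma_r^2+\frac2N(\sigma_r^2-\sigma_r^4),$$
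strictly so unless $\sigma_r=1$. For $m=n$, the trace of \eqref{main} is \eqref{ds}. The rate $\rho$ is also optimal when $m>n\geq3$: if $A$ is block diagonal with one square block, then \eqref{main} is an equality on that block.

Markov's inequality gives $\sigma_\ell(A^{(k)})\geq\sqrt{\varepsilon/\ell}\,s_\ell(k)$ with probability at least $1-\varepsilon$. For the Gaussian matrices used in the experiments of \cite{stein}, there is no such loss at the bottom of the spectrum: the predicted growth $\exp(k/n^2)$ is asymptotically exact.

\begin{theorem}\label{t2}
Let $A\in\R^{n\times n}$ have independent rows uniform on the unit sphere. Fix $T>0$ and $j\geq0$, and let $k=\lfloor TN\rfloor$. Then, in probability as $n\to\infty$,
$$\frac{\sigma_{n-j}(A^{(k)})}{\sigma_{n-j}(A)}\to e^T.$$
\end{theorem}

\subsection{The overdetermined case.}
When $m>n$, the rows cannot become orthonormal. Steinerberger observed numerically that the singular values settle on a fixed density, and asked for this density and for a proof of convergence \cite[\S1.4]{stein}. Some assumption is needed, since an orthonormal basis with repetitions never moves. We call $A$ \emph{$(K_0,\delta)$-incoherent} if $G=AA^T$ satisfies $\|G\|\leq K_0$ and
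$$\left|(G^q)_{ij}-1_{i=j}\frac{\tr G^q}{m}\right|\leq K_0^q\,m^{-\delta}\qquad\mbox{for all }i,j\mbox{ and }q\geq1.$$
The Marchenko--Pastur law of ratio $0<y<1$ has density
$$\frac{\sqrt{(z_+-z)(z-z_-)}}{2\pi yz}\quad\mbox{on }[z_-,z_+],\qquad z_\pm=(1\pm\sqrt y)^2.$$
Let $\zeta_y(u)\in[z_-,z_+]$ be the point with mass $u$ to its right.

\begin{theorem}\label{t3}
Fix $0<\gamma<1$, $K_0\geq1$ and $\delta>0$. Let $m\to\infty$ with $n/m\to\gamma$, let $A$ be $(K_0,\delta)$-incoherent with $\sigma_n^2\geq1/K_0$, and set
$$y=\frac{\gamma(1-\gamma)}{2-\gamma}.$$
There is $C=C(\gamma,K_0)$ such that, for every fixed $T>0$ and $k=\lfloor TN\rfloor$, with probability tending to $1$,
$$\max_{1\leq\ell\leq n}\left|\gamma\,\sigma_\ell(A^{(k)})^2-\zeta_y(\ell/n)\right|\leq Ce^{-T/C}.$$
\end{theorem}

The hypotheses hold with probability tending to 1 for normalized independent Gaussian rows whose common covariance has bounded condition number (see \S\ref{gauss}). An isotropic Gaussian matrix starts from the Marchenko--Pastur law of ratio $\gamma$, and the walk lowers this ratio to $y<\gamma/2$. The extreme singular values are included. Thus, letting first $m\to\infty$ and then $T\to\infty$,
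$$\frac{\sigma_1(A^{(k)})}{\sigma_n(A^{(k)})}\to\frac{1+\sqrt y}{1-\sqrt y}\leq1+\sqrt2,$$
with equality for $\gamma=2-\sqrt2$. For the aspect ratio $1/4$ of the experiment in \cite{stein}, we get $y=3/28$, and the condition number goes from $3$ to about $1.97$.

\subsection{Related ideas.}
Theorem \ref{t1} is inspired by the potential behind \eqref{ds}. We follow a solution of $A^Tu=x$, which exists even when $AA^T$ is singular. For the other two results, we show that incoherence persists and compare the spectrum with a system of repelling particles. Several tools for such systems are known: their equilibria are zeros of Laguerre polynomials (this goes back to Stieltjes, see \cite{vw}), they obey a comparison principle (see \cite{bll} for the Dyson flow), and free entropy \cite{voic} provides a Lyapunov function. Our treatment of outliers is in the spirit of the moving barriers of Batson--Spielman--Srivastava \cite{bss}.

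\section{Proofs of the Theorems}
\subsection{Proof of Theorem \ref{t1}}
\begin{proof}
Suppose $x=\sum_lu_lA_l$ and the pair $(i,j)$ is drawn. The new row $A_i'$ satisfies $A_i=\sqrt{1-c^2}A_i'+cA_j$, also when $|c|=1$. Hence $x$ is represented in the new rows by
$$u_i'=\sqrt{1-c^2}\,u_i,\qquad u_j'=u_j+cu_i,\qquad u_l'=u_l\quad(l\neq i,j).$$
In particular, the rank is preserved. We have
\begin{equation}\label{ustep}
\|u'\|^2=\|u\|^2+2c_{ij}u_iu_j\qquad\mbox{and}\qquad\sum_{i\neq j}c_{ij}u_iu_j=\|x\|^2-\|u\|^2.
\end{equation}
Thus $\E\|u'\|^2=\rho\|u\|^2+(1-\rho)\|x\|^2$ and, after $k$ steps,
$$\E\|u^{(k)}\|^2=\rho^k\|u\|^2+(1-\rho^k)\|x\|^2.$$
The smallest squared norm of a solution of $(A^{(k)})^Tu=x$ is $\langle x,S_k^{-1}x\rangle$. Starting from the minimal solution gives \eqref{main}. If $m=n$, the solution is unique and we have equality.

Let $B$ be the right-hand side of \eqref{main}, so that $B\psi_r=s_r(k)^{-2}\psi_r$. The first part of \eqref{cons} follows by taking expectations in
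$$\langle x,S_kx\rangle\geq2\langle x,x'\rangle-\langle x',S_k^{-1}x'\rangle,\qquad x'=B^{-1}x.$$
The second part follows because the $\ell$ smallest eigenvalues of $S_k^{-1}$ sum to at most $\sum_{r\leq\ell}\langle\psi_r,S_k^{-1}\psi_r\rangle$.
\end{proof}

\subsection{One step of the resolvent}
Until the end of \S\ref{bar}, $A$ is $(K_0,\delta)$-incoherent of rank $n$, the ratio $n/m$ has a limit in $(0,1]$, and $m$ is large. From now on we write $\gamma$ for $n/m$ itself. Fix $T>0$ and put
$$\bar v=K_0e^{2T},\qquad L=60(K_0+1)e^{(2+6\bar v)T},\qquad K=2L+2\bar v+2.$$
Constants $C$ and terms $o(1)$ are deterministic and may depend on these parameters. Constants $C_p$ may also depend on an exponent $p\geq2$. Time is $t=k/N$, and the walk is extended to real $t$ as a step function.

For the current matrix, write $G=AA^T$ and $S=A^TA$. For an $m\times m$ matrix $M$, let $\langle M\rangle=\tr M/m$ and $\Pi M=M-\langle M\rangle I$. For $w$ on the circle $|w|=1/(4K)$, define
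$$R=(I-wG)^{-1},\qquad g=\langle R\rangle,\qquad X=\Pi R,\qquad v=\langle G^2\rangle-1\geq0.$$
We measure incoherence by $\Lambda=\|X\|_p$, where
$$\|M\|_p^p=\avg_{|w|=1/(4K)}\ \frac1m\sum_{a,b}|M_{ab}(w)|^p.$$
Scalars are identified with multiples of $I$. We use that the entrywise $\ell^p$ norm of a matrix is at most its Schatten $p$-norm for $p\geq2$. Cauchy's formula gives
\begin{equation}\label{cauchy}
\|\Pi G^q\|_p\leq(4K)^q\Lambda.
\end{equation}
Moreover, if $M=\sum_{q\geq1}M_qw^q$ with $\|M_q\|_p\leq K^q$, then $\|M\|_p\leq1/3$ and
\begin{equation}\label{bern}
\|w\partial_wM\|_p\leq C\|M\|_p\log(1/\|M\|_p)
\end{equation}
with an absolute constant. Indeed, truncating at degree $q_0$ and using Bernstein's inequality in $L^p$ bounds the left side by $q_0\|M\|_p+C2^{-q_0}$. Now take $q_0=\lceil\log_2(1/\|M\|_p)\rceil$.

A superscript $ij$ denotes the value after the step $(i,j)$.

\begin{lemma}\label{l1}
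Suppose $\|G\|\leq K$ and $|c_{ij}|\leq1/4$ for all $i\neq j$. Let
$$\Psi=-2w\partial_w\left(\frac{R-I}{w}-R\right)+v\left(2gw\partial_wR-R+gI\right).$$
Then $|g^{ij}-g|\leq C|c_{ij}|/m$ and, with squares and roots taken entrywise,
$$\Big\|\sum_{i\neq j}(R^{ij}-R)-\Psi\Big\|_p\leq C_p\Lambda,\qquad
\Big\|\Big(\sum_{i\neq j}|R^{ij}-R|^2\Big)^{1/2}\Big\|_p\leq C_p\Lambda.$$
\end{lemma}

\begin{proof}
Let $e_{ij}$ be the matrix units, $J=e_{ij}+e_{ji}$ and $F=I+ce_{ij}+(\sqrt{1-c^2}-1)e_{ii}$. Then $A=FA^{ij}$ and $FF^T=I+cJ$, so
$$R^{ij}=F^T(R^{-1}+cJ)^{-1}F.$$
Since $\|R\|\leq4/3$, we can expand in $c$. An interior factor $R$ in this expansion enters only through its $\{i,j\}$-block, which is $g$ times the identity plus the block of $X$. Therefore
\begin{align*}
R^{ij}-R={}&c\,(e_{ji}R+Re_{ij}-RJR)\\
&+c^2\Big(gR(e_{ii}+e_{jj})R-g(e_{jj}R+Re_{jj})+ge_{jj}-\tfrac12(e_{ii}R+Re_{ii})\Big)+\mathcal E_{ij}.
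\end{align*}
Here $\mathcal E_{ij}$ is a sum of four terms $B_1Z_{ij}B_2$ with $B_1,B_2\in\{I,R\}$, where each matrix $Z_{ij}$ is supported on $\{i,j\}^2$ and has norm at most $C\omega_{ij}$, with
$$\omega_{ij}=c_{ij}^2\left(|c_{ij}|+|X_{ii}|+|X_{ij}|+|X_{jj}|\right).$$
The right side has bounded rank and norm at most $C|c|$, which gives the bound on $g^{ij}-g$.

Let $D$ be diagonal with $D_{ii}=\sum_{j\neq i}c_{ij}^2\leq K$. The explicit terms sum to
$$2(G-I)(R-R^2)+2gRDR-(g+\tfrac12)(DR+RD)+gD.$$
Since $D-vI$ is the diagonal of $\Pi G^2$, replacing $D$ by $vI$ costs $C\Lambda$, by \eqref{cauchy} and the Schatten bound. The result is $\Psi$, because $R^2-R=w\partial_wR$ and $GR=(R-I)/w$.

For the errors, let $\Omega$ be diagonal with $\Omega_{ii}=\sum_{j\neq i}\omega_{ij}$, and let $Z=\sum Z_{ij}$. Cauchy--Schwarz gives $|x^*Zx'|\leq C\|\Omega^{1/2}x\|\|\Omega^{1/2}x'\|$, so $Z=\Omega^{1/2}Z'\Omega^{1/2}$ with $\|Z'\|\leq C$. By H\"older's inequality for Schatten norms, $\|B_1ZB_2\|_p\leq C\|\Omega\|_p$. By Jensen's inequality with the weights $c_{ij}^2$, whose row and column sums are at most $K$, we have $\|\Omega\|_p\leq C_p(\|G-I\|_p+\Lambda)\leq C_p\Lambda$.

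Finally, let $\Theta_{ai}=1_{a=i}+|R_{ai}|^2$, let $Y_{ij}=c_{ij}^2$ for $i\neq j$, and let $Y_{ii}=\sum_{j\neq i}c_{ij}^4$. The term of first order in $c$ contains only the off-diagonal units $e_{ij},e_{ji}$, so the expansion gives
$$\sum_{i\neq j}|(R^{ij}-R)_{ab}|^2\leq C(\Theta Y\Theta)_{ab}.$$
The row and column sums of $\Theta$ are at most 3, so it has norm at most 3 on $\ell^{p/2}$. Jensen's inequality gives $\sum_{a,b}Y_{ab}^{p/2}\leq C_p\sum_{i\neq j}|c_{ij}|^p$, and \eqref{cauchy} finishes the proof.
\end{proof}

\subsection{Incoherence persists}
Let $\mathcal M_k$ be the martingale part of $g$, with $\mathcal M_0=0$. Let $\tau$ be the first $k$ at which one of the conditions
\begin{equation}\label{tau}
\|G\|\leq K,\qquad\Lambda^p\leq m^{-4},\qquad\|\mathcal M_k\|_2\leq m^{-1/4}
\end{equation}
fails. The phrase \emph{before $\tau$} means $t\leq T$ and $\lfloor tN\rfloor<\tau$. By \eqref{cauchy}, before $\tau$ we have
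\begin{equation}\label{entries}
|(\Pi G^q)_{ij}|\leq(4K)^qm^{-3/p}\qquad\mbox{for all }q\geq1.
\end{equation}
In particular, $|c_{ij}|\leq Cm^{-3/p}$ and Lemma \ref{l1} applies.

\begin{lemma}\label{l2}
If $p$ is a large enough constant, the probability that $\tau\leq TN$ and $\|G\|\leq K$ at step $\tau$ tends to $0$.
\end{lemma}

\begin{proof}
Lemma \ref{l1} gives $\E\|\mathcal M_{k\wedge\tau}\|_2^2\leq C/m$ for $k\leq TN$, which settles the third condition. For the second, apply
$$|z+h|^p\leq|z|^p+p|z|^{p-2}\operatorname{Re}(\bar zh)+C_p\left(|z|^{p-2}|h|^2+|h|^p\right)$$
to the entries of $X^{ij}=X+\Pi(R^{ij}-R)$. The map $\Pi$ at most doubles the two norms in Lemma \ref{l1}. Summing and using H\"older's inequality, we get
$$\sum_{i\neq j}\left((\Lambda^{ij})^p-\Lambda^p\right)\leq p\Lambda^{p-1}\|\Pi\Psi\|_p+C_p\Lambda^p.$$
The matrix $\Pi\Psi$ is a combination of $X$ and $w\partial_wX$ with bounded coefficients. By \eqref{bern}, the right side is at most $C_1\Lambda^p\log(1/\Lambda^p)+C_p\Lambda^p$, where $C_1$ \emph{does not depend on $p$}.

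One step increases $\|G\|$ by at most 1, so $\Lambda\leq1$ up to and including step $\tau$. Let $U_k=\E\Lambda_{k\wedge\tau}^p$. Since $u\log(1/u)$ is concave and nonnegative on $[0,1]$,
$$U_{k+1}\leq U_k\left(1+\frac{C_1\log(1/U_k)+C_p}N\right)\leq e^{C_p/N}U_k^{1-C_1/N}.$$
Thus $U_k\leq C_pU_0^\theta$ for $k\leq TN$, with $\theta=e^{-2C_1T}$. Incoherence gives $U_0\leq m^{1-p\delta}$. Choose $p$ with $\theta(p\delta-1)\geq5$ and apply Markov's inequality.
\end{proof}

We fix this $p$ from now on.

\subsection{A particle system}
Choose distinct $\lambda_a(0)\in[\sigma_a^2,\sigma_a^2+1/m]$ in decreasing order, and let $x_a=\log\lambda_a$ solve
\begin{equation}\label{ode}
\dot x_a=2-2\lambda_a+(2-\gamma)v+\gamma v\kappa_a,\qquad
\kappa_a(\lambda)=\frac1n\sum_{b\neq a}\frac{\lambda_a+\lambda_b}{\lambda_a-\lambda_b}.
\end{equation}
Here $v=v(t)$ is supplied by the walk. We write $\avg$ for the average over $1\leq a\leq n$.

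For $0<y<1$, let $z_1>\dots>z_n$ be the zeros of the Laguerre polynomial $L_n^{(\beta)}$ with $\beta=n/y-n$, multiplied by $y/n$. Evaluating the equation $xL''+(\beta+1-x)L'+nL=0$ at the zeros gives
\begin{equation}\label{lag}
\kappa_a(z)=(z_a-1)/y.
\end{equation}
As $n\to\infty$, the $z_a$ follow the Marchenko--Pastur law \cite{gaw} and lie in $[z_--o(1),z_++o(1)]$ \cite{il}. That is,
\begin{equation}\label{zeros}
\max_a|z_a-\zeta_y(a/n)|\to0.
\end{equation}
The function $(1+u)/(1-u)$ increases on either side of 1. This gives the \emph{comparison principle}: $\kappa_a(\lambda)\leq\kappa_a(z)$ if $a$ maximizes $\lambda_a/z_a$, and $\kappa_a(\lambda)\geq\kappa_a(z)$ if $a$ minimizes it.

Take $y=1/2$ for the moment, so that $1/20\leq z_a\leq3$ and $|\kappa_a(z)|\leq4$. Then, almost everywhere,
\begin{equation}\label{crude}
\frac d{dt}\max_a\log\frac{\lambda_a}{z_a}\leq2+6v,\qquad
\frac d{dt}\min_a\log\frac{\lambda_a}{z_a}\geq-2\lambda_1-4v.
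\end{equation}
Hence the $x_a$ stay bounded on bounded time intervals. The entropy
$$H(x)=\frac1{n^2}\sum_{a\neq b}\log\left|\sinh\frac{x_a-x_b}2\right|$$
is concave on ordered configurations, and $n\partial_aH=\kappa_a$. By symmetrization,
\begin{equation}\label{sym}
\avg\kappa=0,\qquad\avg(\kappa\lambda)=(1-1/n)\avg\lambda.
\end{equation}
Thus $\dot H\geq-2\avg\lambda$. So the particles never collide, and \eqref{ode} has a global solution. Let $M_q=\frac1m\sum_a\lambda_a^q$ for $q\geq1$ and $M_0=1$.

\begin{lemma}\label{l3}
There is $\delta_1>0$ such that, before $\tau$, we have $v\leq K_0e^{2t}$, $\lambda_1\leq L$ and
$$|(G^q)_{ij}-1_{i=j}M_q|\leq(4K)^qm^{-\delta_1}\qquad\mbox{for all }i,j\mbox{ and }q\geq1.$$
\end{lemma}

\begin{proof}
We have $\langle\Psi\rangle=\mathcal L(g):=w\partial_w\left(2g-2(g-1)/w+vg^2\right)$. By Lemma \ref{l1} and \eqref{tau}, in the norm $\|\cdot\|_2$,
\begin{equation}\label{geq}
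g(t)=g(0)+\int_0^t\mathcal L(g)\,ds+O(m^{-1/4}+m^{-4/p}).
\end{equation}
The coefficient of $w^2$ in $\mathcal L(g)$ is $4\langle G^2\rangle-4\langle G^3\rangle+2v(2\langle G^2\rangle+1)$. It is at most $2v$, since $\langle G\rangle=1$ implies $\langle G^3\rangle\geq\langle G^2\rangle^2$. As $v(0)\leq K_0-1$, Gr\"onwall's inequality gives $v\leq K_0e^{2t}$. Then \eqref{crude} gives $\lambda_1\leq L$.

Symmetrizing $\sum_a\lambda_a^q\kappa_a$ shows that
$$\dot M_q=q\Big(2M_q-2M_{q+1}+v\sum_{r=0}^qM_rM_{q-r}\Big)-\frac{q^2v}mM_q.$$
Hence $\tilde g=\sum_{q\geq0}M_qw^q$ satisfies $\partial_t\tilde g=\mathcal L(\tilde g)+O(1/m)$, and $\tilde g(0)=g(0)+O(1/m)$. The difference $\mathcal L(g)-\mathcal L(\tilde g)$ is a combination of $g-\tilde g$ and $w\partial_w(g-\tilde g)$ with bounded coefficients. By \eqref{bern} and \eqref{geq}, the function $\phi=\|g-\tilde g\|_2\leq1/3$ satisfies
$$\phi(t)\leq\varepsilon_m+C\int_0^t\phi\log(1/\phi)\,ds,\qquad\varepsilon_m=C(m^{-1/4}+m^{-4/p}).$$
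Since $u\log(1/u)$ increases on $[0,1/e]$, comparison with the corresponding equation (Osgood's lemma) gives $\phi\leq\varepsilon_m^{\exp(-CT)}$. Now use Cauchy's formula and \eqref{entries}.
\end{proof}

\subsection{Excluding outliers}\label{bar}
Lemma \ref{l3} does not see individual eigenvalues. We show next that an eigenvalue outside $[\lambda_n,\lambda_1]$ is controlled by the velocity field
$$V_t(x)=2x\left(1-x+v+v\int\frac{d\pi(\lambda)}{x-\lambda}\right),\qquad\pi=\frac1m\sum_a\lambda_a\delta_{\lambda_a}.$$

\begin{lemma}\label{l4}
Fix $\eta>0$ and a smooth positive function $E$ on $[t_1,T]\subset[0,T]$. Suppose that, for $t\geq t_1$ before $\tau$, we always have
$$E(t)\geq\lambda_1(t)+\eta\qquad\mbox{and}\qquad V_t(E(t))\leq\dot E(t)-\eta.$$
Then the following event has probability $o(1)$: the spectrum of $S$ lies below $E-\eta$ at step $\lceil t_1N\rceil$, and it reaches or exceeds $E$ at a later step $k\leq\min(\tau,TN)$. The mirror statement holds for a lower barrier with $E\leq\lambda_n-\eta$ and $V_t(E)\geq\dot E+\eta$.
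\end{lemma}

\begin{proof}
Define measures $\pi_{ij}$ by $\int f\,d\pi_{ij}=\langle A_i,f(S)A_j\rangle$. Their moments are $(G^{q+1})_{ij}$, each $\pi_{ii}$ is a probability measure, and $|\pi_{ij}|\leq(\pi_{ii}+\pi_{jj})/2$. Before $\tau$, Lemma \ref{l3} has two consequences.
\begin{enumerate}
\item[(i)] $\int f\,d\pi_{ij}=1_{i=j}\int f\,d\pi+o(1)$, uniformly over functions $f$ on $[0,K]$ with a fixed bound on size and Lipschitz constant.
\item[(ii)] Let $B=[\lambda_n-\eta/4,\lambda_1+\eta/4]$. Then $\pi_{ii}(B^c)\leq m^{-\delta_2}$ for some $\delta_2>0$.
\end{enumerate}
Claim (i) follows by polynomial approximation. For (ii), let $x_B$ be the center and $r_B$ the radius of $B$. Integrating $((x-x_B)/r_B)^{2q}$ gives
$$\pi_{ii}(B^c)\leq K\left(\frac K{K+\eta/4}\right)^{2q}+4K\left(\frac{20K}\eta\right)^{2q}m^{-\delta_1},$$
and we take $q$ to be the integer part of a small multiple of $\log m$.

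Let $Q=\log^2m$, $f(x)=e^{Q(x-E(t))}$ and $\Phi=\tr f(S)$. Choose a constant $0<\eta'\leq\eta/2$ so small that $V_t\leq\dot E-\eta/2$ on $W=[E-\eta',E]$. Call a quantity \emph{negligible} if it is $O(m^Ce^{-Q\eta'})$. We compute the drift of $\Phi$ at a step before $\tau$ at which the spectrum is below $E$.

Let $P$ be the orthogonal projection onto the span of $A_i$ and $A_j$. The step adds to $S$ the matrix
$$\Delta=P-A_iA_i^T-A_jA_j^T=-c(A_iA_j^T+A_jA_i^T)+c^2P,$$
which satisfies $\Delta=P\Delta P$ and $\|\Delta\|=|c|$. Put $f_{ij}=\int f\,d(\pi_{ii}+\pi_{jj})$, so that $\tr(Pf(S))=(1+O(|c|))f_{ij}$.

The term of order $h$ in the Dyson series of $\tr f(S+\Delta)$ is $Q^h/h!$ times an average of traces $\tr(\Delta f(S)^{u_1}\cdots\Delta f(S)^{u_h})$ with $u_l\geq0$ and $\sum u_l=1$. By Jensen's inequality, $\|Pf(S)^uP\|\leq\|Pf(S)P\|^u$, so this term is at most $C(Q|c|)^hf_{ij}/h!$. Since $Q^2|c|=o(1)$, we obtain
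\begin{align*}
\tr f(S+\Delta)-\Phi={}&-2cQ\int f\,d\pi_{ij}+(1+o(1))c^2Qf_{ij}\\
&+c^2\iint\frac{f'(x)-f'(x')}{x-x'}\,d(\pi_{ii}\otimes\pi_{jj}+\pi_{ij}\otimes\pi_{ij}).
\end{align*}
The integrand of the double integral lies between $0$ and $Q^2(f(x)+f(x'))$. There are three regions. If neither variable is in $W$, the contribution is negligible. If one is in $W$ and the other is outside $B$, it is $o(f_{ij})$ by (ii). If $x\in W$ and $x'\in B$, the integrand is $Qf(x)/(x-x')$ up to a negligible term, and likewise with the roles exchanged. In this last region, we apply (i) to $x'\mapsto1/\max(x-x',\eta/4)$ and use (ii). Altogether, the double integral equals
$$Q\int_Wf(x)\left(\int\frac{d\pi(\lambda)}{x-\lambda}\right)d(\pi_{ii}+\pi_{jj})(x)+o(Q)f_{ij}+\mbox{negligible}.$$

We now sum over $i\neq j$. We have $\sum_{j\neq i}c_{ij}^2=v+o(1)$ and, for any function $\varphi$,
$$\sum_i\int\varphi\,d\pi_{ii}=\tr S\varphi(S),\qquad\sum_{i\neq j}c_{ij}\int\varphi\,d\pi_{ij}=\tr(S^2-S)\varphi(S).$$
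Advancing the barrier by one step multiplies $\Phi$ by $1-Q\dot E/N+O(Q^2/N^2)$. Hence, conditionally on the past,
$$N\,\E(\Phi_{k+1}-\Phi_k)=Q\sum_{x\in W\cap\operatorname{spec}S}f(x)\left(V_t(x)-\dot E+o(1)\right)+\mbox{negligible},$$
where eigenvalues are counted with multiplicity. The sum is nonpositive. If the spectrum starts below $E-\eta$, then $\Phi$ is initially negligible. Its expectation is thus still negligible when we stop at the first of $\tau$, $\lfloor TN\rfloor$ and the crossing step. At a crossing, $\Phi\geq1$, and Markov's inequality gives the claim. For a lower barrier, replace $Q$ by $-Q$ and take $W=[E,E+\eta']$.
\end{proof}

We can now remove the stopping time. Before $\tau$, we have $\lambda_1\leq L\leq K/2$, so
$$V_t(K)\leq2K(1-K+2\bar v)\leq-1.$$
Lemma \ref{l4} with $E\equiv K$ and $\eta=1$, together with Lemma \ref{l2}, gives
\begin{equation}\label{good}
\mathbb P(\tau>TN)\to1,
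\end{equation}
uniformly over $(K_0,\delta)$-incoherent initial matrices of rank $n$.

\subsection{Proof of Theorem \ref{t2}}\label{gauss}
We first check that Gaussian matrices are incoherent. Let $Y$ have independent $\mathcal N(0,\Sigma)$ rows, where $\tr\Sigma=1$ and $\Sigma$ has bounded condition number, and let $\tilde G=YY^T$. With probability tending to 1, we have $\|\tilde G\|\leq C$ and $\langle\tilde G\rangle=1+O(m^{-1/4})$, and also $\sigma_n(Y)\geq1/C$ if $\lim n/m<1$ (see \cite{dsz}).

The law of $\tilde G$ is orthogonally invariant. Given such a spectrum, concentration on the sphere shows that $|\langle u,(\Pi\tilde G^q)u\rangle|\leq C^qm^{-1/4}$ for a fixed unit vector $u$, except with probability $Ce^{-\sqrt m/C}$. Take a union bound over $q\leq m$ and the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$. Normalizing the rows then changes $\tilde G^q$ by $O(qC^qm^{-1/4})$ in norm. For $q>m$, the required bound is trivial once $C$ is doubled. So the normalized matrix is $(K_0,1/4)$-incoherent for a constant $K_0$.

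\begin{proof}[Proof of Theorem \ref{t2}]
Let $\mu_1\geq\dots\geq\mu_n$ be the eigenvalues of $S_0^{-1}$. For an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries, $n\sigma_n$ converges in law to a positive random variable \cite{edel}. Moreover, $\sigma_{n-r}\in[r/(Cn),Cr/n]$ with probability at least $1-Ce^{-r^2/C}$ for $1\leq r\leq n/2$ \cite{sz}. Normalizing the rows changes the singular values by factors $1+o(1)$. Hence $\mu_r/n^2$ is tight in $(0,\infty)$ for each fixed $r$, and for fixed $J$ we have $\sum_{r>J}\mu_r\leq Cn^2/J$ except with probability $Ce^{-J^2/C}+o(1)$.

Condition on an incoherent $A$ and fix a unit vector $x$. By \eqref{ustep},
$$Y_k=\rho^{-k}\left(\langle x,S_k^{-1}x\rangle-1\right)$$
is a martingale. By \eqref{ustep} and \eqref{entries}, its increments before $\tau$ have conditional variance $o(1)(1+Y_k^2)/N$. Gr\"onwall's inequality gives $\E(Y_{k\wedge\tau}-Y_0)^2=o(1+Y_0^2)$. With \eqref{good}, it follows for $k=\lfloor TN\rfloor$ that
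$$n^{-2}\langle x,(S_k^{-1}-e^{-2T}S_0^{-1})x\rangle\to0\qquad\mbox{in probability}.$$

Fix $J>j$. Let $B_1$ be the compression of $S_k^{-1}$ to the span of the top $J$ eigenvectors of $S_0^{-1}$, and let $B_2$ be its compression to the orthogonal complement. By polarization, the eigenvalues of $B_1$ are $e^{-2T}\mu_r+o(n^2)$ in probability. By Theorem \ref{t1}, the conditional expectation of $\tr B_2$ is at most $n+\sum_{r>J}\mu_r$. Since $S_k^{-1}$ is positive definite, its $(j+1)$-th largest eigenvalue exceeds that of $B_1$ by an amount in $[0,\|B_2\|]$. Let $n\to\infty$ and then $J\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}
\begin{proof}
In this proof, constants $C$ depend only on $K_0$ and the limit of $\gamma$, while the terms $o(1)$ may still depend on $T$. By \eqref{good}, we may work before $\tau$. Take $y=\gamma(1-\gamma)/(2-\gamma)$ in \eqref{lag} and put
$$\lambda_a^*=\frac{z_a}\gamma,\qquad x_a^*=\log\lambda_a^*,\qquad v_*=\frac{2y}{\gamma^2}=\frac{1+y}\gamma-1,\qquad d=\max_a|x_a-x_a^*|.$$
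The equality of the two expressions for $v_*$ is what determines $y$.

\smallskip\noindent\emph{1. Entropy dissipation.} The function $\mathcal F(x)=H(x)+\avg(x-\gamma e^x)/y$ is concave on ordered configurations. Its gradient
$$\xi_a=n\partial_a\mathcal F=\kappa_a-(\gamma\lambda_a-1)/y$$
vanishes at $x^*$ by \eqref{lag}. Let $\Gamma=\mathcal F(x^*)-\mathcal F(x)\geq0$ and $\mathcal I=\avg\xi^2$. Equation \eqref{ode} can be written as
\begin{equation}\label{ode2}
\dot x_a=\gamma v\xi_a+\frac{\gamma^2}y(v-v_*)(\lambda_a-1).
\end{equation}
Lemma \ref{l3} gives $\gamma\avg\lambda=1+o(1)$ and $\gamma\avg\lambda^2=1+v+o(1)$. Together with \eqref{sym}, this yields
$$\avg\left(\xi(\lambda-1)\right)=-\frac{v-v_*}y+o(1),\qquad\avg(\lambda-1)^2=\frac{v-(1-\gamma)}\gamma+o(1).$$
By Cauchy--Schwarz,
\begin{equation}\label{cs}
\frac{(v-v_*)^2}{y^2}\leq\frac{v-(1-\gamma)+o(1)}\gamma\,\mathcal I+o(1).
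\end{equation}
Therefore
\begin{equation}\label{diss}
\dot\Gamma=-\gamma v\mathcal I+\frac{\gamma^2}{y^2}(v-v_*)^2+o(1)\leq-\frac{\gamma(1-\gamma)}2\,\mathcal I+o(1).
\end{equation}

\smallskip\noindent\emph{2. The particles converge.} If $a$ maximizes $x_a-x_a^*$, the comparison principle gives
$$\dot x_a\leq-2(\lambda_a-\lambda_a^*)+\frac{\gamma^2}y(v-v_*)(\lambda_a^*-1).$$
The reverse inequality holds at a minimizer. From \eqref{cs}, $|v-v_*|\leq C(\sqrt{\mathcal I}+\mathcal I)+o(1)$. Since $1/C\leq\lambda_a^*\leq C$, we get almost everywhere
\begin{equation}\label{dineq}
\dot d\leq-\min(d,1)/C+C(\sqrt{\mathcal I}+\mathcal I)+o(1).
\end{equation}

For $t\leq1$, we have $d\leq C$ by \eqref{crude}, the bound $v\leq K_0e^2$ and the hypothesis $\sigma_n^2\geq1/K_0$. Suppose $T>1$. Concavity gives $\Gamma\leq d\sqrt{\mathcal I}$, so $\dot\Gamma\leq-\Gamma^2/C+o(1)$ on $[0,1]$. Thus $\Gamma(1)\leq C$, however large $\Gamma(0)$ is. By \eqref{diss}, $\int_1^t\mathcal I\,ds\leq C$. Whenever $d\geq1$, \eqref{dineq} gives $\dot d\leq C\mathcal I$. Hence $d\leq C$ at all times.

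On the region $d\leq C$, the exponential term makes $\mathcal F$ uniformly concave, so $\Gamma\leq C\mathcal I$. There, \eqref{dineq} also gives $\frac d{dt}d^2\leq-d^2/C+C\mathcal I+o(1)$. For a large constant $C'$, the sum $\mathcal W=d^2+C'\Gamma$ thus satisfies $\dot{\mathcal W}\leq-\mathcal W/C+o(1)$. Since the Marchenko--Pastur law has second moment $1+y$, we also have $v-v_*=\gamma\avg(\lambda^2-(\lambda^*)^2)+o(1)$. For large $m$, we conclude that
\begin{equation}\label{conv}
d(t)+|v(t)-v_*|\leq C_2e^{-t/C_2}\qquad\mbox{before }\tau,
\end{equation}
with $C_2$ independent of $T$.

\smallskip\noindent\emph{3. The extreme eigenvalues follow.} By \eqref{conv}, the particles stay in $[1/C,C]$ and $v\leq C$. Hence, for a large $K_1$ independent of $T$, we have $V_t(K_1)\leq-1$ and $V_t(1/K_1)\geq1/K_1$. The latter holds because $V_t(x)/(2x)\to1+(1-\gamma)v$ uniformly as $x\to0$. By Lemma \ref{l4} with constant barriers, the spectrum of $S$ stays in $[1/K_1,K_1]$ up to time $T$ with probability tending to 1. This proves the theorem for bounded $T$, so let $T$ be large.

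Put $\lambda_\pm=z_\pm/\gamma$, using the limiting value of $\gamma$. The Marchenko--Pastur density multiplied by $z$ is the semicircle density with mean $1+y$ and variance $y$. Inserting its Stieltjes transform and $v=v_*$ into the definition of $V_t$ gives
$$V_*(x)=\mp2x\sqrt{(x-\lambda_-)(x-\lambda_+)},$$
with the minus sign for $x>\lambda_+$ and the plus sign for $0<x<\lambda_-$.

Let $\varepsilon=e^{-T/(8C_2)}$ and $t\geq T/2$, so that \eqref{conv} gives $d+|v-v_*|\leq C\varepsilon^4$. Suppose $x\in[1/(2K_1),2K_1]$ is at distance $r\geq\varepsilon$ from $[\lambda_-,\lambda_+]$. By \eqref{zeros}, $x$ is at distance at least $\varepsilon/2$ from the particles, and
$$V_t(x)=V_*(x)+O(\varepsilon^2),\qquad|V_*(x)|\geq r/K_1.$$
Define barriers on $[T/2,T]$ by
$$\dot E_\pm=-\frac{E_\pm-(\lambda_\pm\pm\varepsilon)}{K_1},\qquad E_+(T/2)=2K_1,\qquad E_-(T/2)=\frac1{2K_1}.$$
They satisfy the hypotheses of Lemma \ref{l4} with $\eta=\varepsilon/(2K_1)$. So, with probability tending to 1, the spectrum at time $T$ lies within $Ce^{-T/C}$ of $[\lambda_-,\lambda_+]$.

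Finally, by Lemma \ref{l3}, the empirical distributions of the eigenvalues of $S$ and of the particles are at L\'evy distance $o(1)$. By \eqref{zeros} and \eqref{conv}, this proves the asserted estimate for $\alpha\leq\ell/n\leq1-\alpha$, for any fixed $\alpha>0$. Since $\zeta_y$ is continuous on $[0,1]$, the remaining indices follow, for small $\alpha$, from monotonicity in $\ell$ and the bound on the spectrum.
\end{proof}

\subsection{Remark: the cases $m=n+1$ and $n=2$}
The order of limits in Theorem \ref{t3} matters, because a matrix of fixed size eventually freezes. After the steps $(i,1)$ for all $i\neq1$, every row is parallel or orthogonal to $A_1$. Repeating this among the orthogonal rows, we reach in at most $m^2$ steps a state in which any two rows are parallel or orthogonal. Such a state never changes. From any state, this sequence of steps has probability at least $N^{-m^2}$, so the walk almost surely ends in an orthonormal basis with signed repetitions.

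The squared singular values are then positive integers with sum $m$. For $m=n+1$, the singular values must be $\sqrt2,1,\dots,1$. For $n=2$, the rows lie on the four vertices of a square. These are the two limits observed in \cite{stein}, although this argument gives no useful bound on the time needed to reach them.

\begin{thebibliography}{99}
\bibitem{bss} J. Batson, D. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012), 1704--1721.
\bibitem{bll} C. Bertucci, J.-M. Lasry and P.-L. Lions, A spectral dominance approach to large random matrices: part II, arXiv:2402.16376.
\bibitem{dsz} K. Davidson and S. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces I, North-Holland, 2001, 317--366.
\bibitem{ds1} I. Detherage and R. Shah, A Kaczmarz-inspired method for orthogonalization, arXiv:2411.16101.
\bibitem{ds2} I. Detherage and R. Shah, Matrix factorizations with uniformly random pivoting, arXiv:2505.02023.
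\bibitem{edel} A. Edelman, Eigenvalues and condition numbers of random matrices, SIAM J. Matrix Anal. Appl. 9 (1988), 543--560.
\bibitem{gaw} W. Gawronski, Strong asymptotics and the asymptotic zero distributions of Laguerre polynomials $L_n^{(an+\alpha)}$ and Hermite polynomials $H_n^{(an+\alpha)}$, Analysis 13 (1993), 29--67.
\bibitem{il} M. Ismail and X. Li, Bound on the extreme zeros of orthogonal polynomials, Proc. Amer. Math. Soc. 115 (1992), 131--140.
\bibitem{kacz} S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A 35 (1937), 355--357.
\bibitem{stein} S. Steinerberger, Kaczmarz Kac Walk, arXiv:2411.06614.
\bibitem{sv} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009), 262--278.
\bibitem{sz} S. Szarek, Condition numbers of random matrices, J. Complexity 7 (1991), 131--149.
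\bibitem{voic} D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory I, Comm. Math. Phys. 155 (1993), 71--92.
\bibitem{vw} M. Voit and J. Woerner, Limit theorems for Bessel and Dunkl processes of large dimensions and free convolutions, arXiv:2009.13928.
\end{thebibliography}

\end{document}
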